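# Sharp Smoothness Conditions for Identifying the Boundary of a Variable observed with Symmetric Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=\tau+Z+\varepsilon$, where $\tau$ is an unknown boundary, the support of $Z$ starts at zero, and $\varepsilon$ is an independent symmetric error of unknown law whose characteristic function vanishes on no interval. We study classes of densities of $Z$ defined by smoothness away from zero and by a lower bound on the mass near zero, and we determine exactly which of them identify $\tau$. With smoothness of order $s$ and $P(Z\le r)\ge cr^\alpha$, the boundary is identified if and only if $s>\alpha$. We give the corresponding criterion for Denjoy–Carleman smoothness and an arbitrary mass bound. Without a mass bound, it reduces to quasi-analyticity. In particular $\tau$ is identified among all densities that are analytic away from zero (uniformly in the tail), although the density itself is not. For these densities we obtain a consistent estimator that needs no smoothing parameter. Under scale-invariant smoothness, a polynomial mass bound and ordinary smooth errors, we find the minimax exponent. We also give conditions that identify a smooth, strongly convex cost frontier when both the cost and the outputs carry unknown symmetric errors.

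**Key Words:** Deconvolution; identification; phase function; quasi-analytic class; stochastic frontier.

## 1 Introduction

This paper asks when the lower endpoint of a distribution can be recovered from noisy data if the noise is symmetric and otherwise unknown. We observe $Y=X+\varepsilon$, where $X=\tau+Z$, $Z\ge0$, and $\varepsilon$ is independent of $Z$. In frontier analysis $\tau$ is the minimal cost and $Z$ is the inefficiency.

For a known error law, endpoint estimation is studied by Goldenshluger and Tsybakov (2004) and Brunel et al. (2018). Schwarz and Van Bellegem (2010) and Kneip et al. (2015) allow a normal error of unknown variance, and Hall and Simar (2002) locate a jump of the density when the error is small.

The closest works use symmetry alone. Delaigle and Hall (2016) assume that $X$ uniquely has least variance among the laws with its phase function. Florens, Simar and Van Keilegom (2020), hereafter FSVK, assume that the density of $Z$ lies in a class whose members are determined by their odd cumulants. They develop estimation for parametric classes and leave the general theory open. Both approaches reach $\tau$ by first identifying the whole law of $X$. FSVK also point out an obstruction: a bounded symmetric component can be moved from $\varepsilon$ to $Z$, and this changes $\tau$.

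We show that the boundary is identified in large nonparametric classes in which the law of $X$ is not. Our classes prescribe how smooth the density is on the open half-line and how little mass it may put near zero. They impose no shape restriction and no expansion at zero. For these classes we give a necessary and sufficient condition for identification. It fails only when the class contains an instance of the obstruction of FSVK.

One identified class contains the exponential, half-normal, truncated normal, gamma, Weibull, lognormal and inverse Gaussian densities, the Laguerre densities of FSVK of every order, and all their finite mixtures. For these densities, $\tau$ is the largest boundary of any decomposition of $Y$. If the error happens to be normal, it is the only one, even when the competing decompositions are unrestricted.

An isolated jump can be located from the Fourier transform at high frequencies, an idea used with known blur by Goldenshluger et al. (2008). In our classes the characteristic function need not have an asymptotic expansion, and it may have infinitely many zeros. We use instead a weighted inequality, Lemma 2.1. Its proof starts from the classical fact that the square of a Hardy function has integral zero, which also underlies the conjugate function theorems of M. Riesz and of Helson and Szegő (see Garnett, 2007). The additional step is to use high powers of the transform of the boundary part of $Z$ as weights. Related questions on singular supports of convolutions are treated in Hörmander (1983b, Section 16.3).

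Section 2 contains the identification results and Section 3 treats estimation. Frontiers with errors in all variables are considered in Section 4, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Identifiability of the boundary

The model is
$$Y=\tau+Z+\varepsilon, \tag{2.1}$$
where $Z$ has a density $g$ whose support starts at $0$, $\varepsilon$ has a symmetric density $h$, and the two are independent. We write $f$ for the density of $Y$. For a finite measure $m$ we put $\psi_m(t)=\int e^{itx}m(dx)$, and we use the same notation for densities and random variables. In this section, variables that are added or subtracted are independent.

Let $\mathcal H$ be the set of symmetric densities whose characteristic function does not vanish identically on any interval. It contains the errors with analytic characteristic function considered by FSVK, as well as Student and symmetric stable errors. A class $\mathcal G$ *identifies the boundary* if two elements of $\mathbb R\times\mathcal G\times\mathcal H$ that give the same law of $Y$ always have the same $\tau$.

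The obstruction of FSVK is the following. If the support of $U$ starts at $0$ and $U$ is symmetric about $d>0$, then
$$\tau+(Z+U)+\varepsilon=(\tau+d)+Z+(\varepsilon+U-d). \tag{2.2}$$
The new error is again in $\mathcal H$, because $\psi_U$ is entire. So a class containing the densities of both $Z$ and $Z+U$ does not identify the boundary.

We measure the mass near zero by $\Lambda_Z(u)=-\log E e^{-uZ}$. For $u,r>0$,
$$e^{-ur}P(Z\le r)\le e^{-\Lambda_Z(u)}\le P(Z\le r)+e^{-ur}. \tag{2.3}$$
Hence $\Lambda_Z(u)=o(u)$ as $u\to\infty$ whenever the support of $Z$ starts at $0$. If $P(Z\le r)\ge cr^\alpha$ for small $r$, then $\Lambda_Z(u)\le\alpha\log u+O(1)$.

We begin with finite smoothness. For $s>0$, write $g\in\mathcal S(s)$ if, for every $r>0$, we have $g=a+b$, where $a$ is real, integrable and zero outside $[0,r]$, and $\psi_b(t)=O(|t|^{-s})$. For integer $s$ it suffices that the distributional derivative $g^{(s)}$ be a finite measure on each $(r,\infty)$. For $\alpha>0$, let
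$$\mathcal G(s,\alpha)=\Big\{g\in\mathcal S(s):\ \liminf_{r\downarrow0}r^{-\alpha}P(Z\le r)>0\Big\}.$$

**Theorem 2.1** *The class $\mathcal G(s,\alpha)$ identifies the boundary if and only if $s>\alpha$.*

The counterexample of FSVK, an exponential plus a uniform variable, has $s=\alpha=2$. It lies exactly on the critical line.

For infinite smoothness, let $(\mu_k)_{k\ge1}$ be nondecreasing with $\mu_k\ge k$, and put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. Write $g\in\mathcal S(M)$ if $g\in C^\infty(0,\infty)$ and, for every $r>0$, there is a constant $C_r$ such that
$$\int_r^\infty|g^{(k)}(z)|\,dz\le C_r^{k+1}M_k\qquad\text{for all }k\ge0.$$
The constant may grow arbitrarily fast as $r\downarrow0$. For any function $\ell:[1,\infty)\to(0,\infty)$, define
$$\mathcal G(M,\ell)=\{g\in\mathcal S(M):\Lambda_Z(u)=O(\ell(u))\text{ as }u\to\infty\},$$
and let
$$N_M(u)=\sum_{k\ge1}\log(1+u/\mu_k)\in(0,\infty].$$

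**Theorem 2.2** *The class $\mathcal G(M,\ell)$ identifies the boundary if and only if*
$$\limsup_{u\to\infty}\frac{N_M(u)}{\ell(u)}=\infty. \tag{2.4}$$
*In particular, the whole class $\mathcal S(M)$ identifies the boundary if and only if $\sum_k1/\mu_k=\infty$.*

The last condition is the Denjoy–Carleman condition of quasi-analyticity. The table collects three cases.

| Smoothness away from zero | Lower bound on $P(Z\le r)$ | Identified if and only if |
|---|---|---|
| Order $s$ | $cr^\alpha$ | $s>\alpha$ |
| Gevrey: $M_k=(k!)^\nu$, $\nu>1$ | $\exp(-Cr^{-\theta})$, $\theta>0$ | $\theta(\nu-1)<1$ |
| $\mathcal S(M)$ | none | $\sum_k 1/\mu_k=\infty$ |

In the second row $N_M(u)\asymp u^{1/\nu}$, and by (2.3) the mass bound is equivalent to $\Lambda_Z(u)=O(u^{\theta/(1+\theta)})$.

**Remark 2.1** The choice $M_k=k!$ gives the analytic class, which identifies the boundary. By Cauchy's estimates, $g$ belongs to it if, for each $r>0$, there is $\rho>0$ such that a holomorphic extension of $g$ satisfies $\int_r^\infty\max_{|\zeta-z|\le\rho}|g(\zeta)|\,dz<\infty$. This covers the families listed in the introduction.

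The density is not identified in this class. Let $Z$ and $Z_1$ have densities $z^2e^{-z}/2$ and $(1-z)^2e^{-z}$. Their characteristic functions are $(1-it)^{-3}$ and $(1-t^2)(1-it)^{-3}$. If $Z_2$ is a copy of $Z_1$, then $Z+(Z_1-Z_2)=Z_1+(Z-Z_2)$, and both brackets have densities in $\mathcal H$. Thus assumption (A1) of FSVK fails here. Yet $\tau$ is identified, and so is the mean inefficiency $E(Y)-\tau$ when it exists.

In the quasi-analytic case we can drop all restrictions on the competing model. A *representation* of $Y$ is any equality in law $Y\overset{d}{=}\tau_1+Z_1+\varepsilon_1$ in which the support of $Z_1$ starts at $0$ and $\varepsilon_1$ is symmetric.

**Theorem 2.3** *Let $h\in\mathcal H$ and $g\in\mathcal S(M)$ with $\sum_k1/\mu_k=\infty$. Then*
$$\tau=\max\{c:\ Y-c-V\text{ is symmetric for some }V\ge0\text{ independent of }Y\}, \tag{2.5}$$
*and every representation of $Y$ has $\tau_1\le\tau$. If in addition $Ee^{z\varepsilon}$ exists and is nonzero for all complex $z$, as for a normal error, then every representation has $\tau_1=\tau$.*

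The proofs rest on the next lemma. It says that a larger boundary is possible only if, in a weighted sense, $g$ is no rougher near zero than elsewhere.

We say that $\psi_m$ *has spectrum in* a closed set $S$ if the finite complex measure $m$ is carried by $S$. Spectra add under multiplication and are reflected under conjugation. By Fourier inversion,
$$\int\psi_m(t)\,dt=0\quad\text{if }\psi_m\text{ is integrable and }0\notin S. \tag{2.6}$$

**Lemma 2.1** *Let $Z,V\ge0$ and $\delta>0$, and suppose that $Z-V-\delta$ is symmetric. Write $\psi_Z=A+B$, where $A$ has spectrum in $[0,r]$. For all integers $q\ge1$ and $j\ge0$ with $(q+1)r<2\delta$,*
$$\int|\psi_Z|^{2q}|\psi_V|^2\,t^{2j}\,dt\le3^{2q}\int|B|^{2q}\,t^{2j}\,dt .$$

**Proof.** Put $\Phi=\overline A\,e^{i\delta t}\psi_V$, which has spectrum in $[\delta-r,\infty)$. Since $\overline{\psi_Z}\,e^{i\delta t}\psi_V$ is real, we have $|\Im\Phi|\le|B||\psi_V|$.

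Let $\omega(t)=t^j\{\sin(\sigma t)/(\sigma t)\}^{j+2}$. This function is real and square integrable, and it has spectrum in $[-(j+2)\sigma,(j+2)\sigma]$. Therefore $\Phi^2|A|^{2q-2}\omega^2$ has spectrum in
$$[\,2\delta-(q+1)r-2(j+2)\sigma,\ \infty),$$
and its integral is zero for small $\sigma>0$. Taking real parts and using $\Re(\Phi^2)=|\Phi|^2-2(\Im\Phi)^2$, we obtain
$$\int|A|^{2q}|\psi_V|^2\omega^2=2\int|A|^{2q-2}(\Im\Phi)^2\omega^2\le2\int|A|^{2q-2}|B|^2|\psi_V|^2\omega^2 .$$
In the norm of $L^{2q}(|\psi_V|^2\omega^2dt)$, Hölder's inequality gives $\|A\|\le\sqrt2\|B\|$. Hence $\|\psi_Z\|\le3\|B\|$. Use $|\psi_V|^2\omega^2\le t^{2j}$ on the right, and apply Fatou's lemma on the left as $\sigma\downarrow0$. □

## 3 Estimation of the boundary

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from the law $P$ of $Y$, with empirical law $\hat P_n$. We describe two estimators and then give their properties. Probabilities are outer probabilities where needed.

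### 3.1 Methodology

The first estimator is the sample version of (2.5). If $Y$ has law $Q$ and $V$ is independent of $Y$, put
$$\Delta(Q,c,V)=\sup_x\big|\Pr(Y-c-V\le x)-\Pr(Y-c-V\ge-x)\big|.$$
Let $\mathcal V_\ell$ be the set of laws of variables $V\ge0$ with $\Lambda_V\le\ell$ on $[1,\infty)$. We allow $\ell\equiv\infty$, which imposes no constraint. For $\gamma\in(0,1)$, let $\eta_n=\{\log(2/\gamma)/(2n)\}^{1/2}$ and
$$\hat\tau=\sup\{c:\ \Delta(\hat P_n,c,V)\le2\eta_n\text{ for some }V\in\mathcal V_\ell\}.$$
Its population version $\tau^*$ is the supremum of the $c$ for which $\Delta(P,c,V)=0$ for some $V\in\mathcal V_\ell$.

For fixed $c$ all constraints are linear in the law of $V$. When $\ell\equiv\infty$, the feasible values of $c$ form a half-line and $\gamma$ is the only input.

Linear programs over symmetrizing variables appear in Kagan et al. (1999), where the variance is minimized; see also Li (2026). Optimizing a functional over a confidence band follows Donoho (1988). Ben-Moshe and Genesove (2026) use a lower bound on the mass near the frontier to regularize a parametric fit in a panel model.

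The second estimator is designed for rates. For a sequence $K=(K_0,K_1,\dots)$ of positive constants, let $\mathcal R(\alpha,K)$ be the class of densities in $C^\infty(0,\infty)$ such that
$$P(Z\le r)\ge r^\alpha/K_0,\qquad\int_r^\infty|g^{(k)}|\le K_kr^{-k}\qquad(0<r\le1,\ k\ge1).$$
Such densities may oscillate, or even vanish, on infinitely many intervals accumulating at zero. Define
$$d_n(Q_1,Q_2)=\sup_I\frac{|Q_1(I)-Q_2(I)|}{(|I|+1/n)^{1/2}},$$
where $I$ ranges over bounded intervals. Fix $\bar\alpha\ge1$. Among the models (2.1) with $g\in\mathcal R(\bar\alpha,K)$ and any symmetric $h$, choose one that minimizes the distance $d_n$ to $\hat P_n$ up to $1/n$. Let $\tilde\tau$ be its boundary.

### 3.2 Asymptotic properties

**Theorem 3.1** *Assume (2.1) and $\Lambda_Z\le\ell$ on $[1,\infty)$. Then $\Pr(\hat\tau<\tau)\le\gamma$ for every $n$. With $\gamma=n^{-2}$, we have $\hat\tau\to\tau^*$ almost surely. Moreover, $\tau^*=\tau$ if $h\in\mathcal H$ and one of the following holds:*

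*(a) $g\in\mathcal S(M)$ with $\sum_k1/\mu_k=\infty$, where $\ell\equiv\infty$ is allowed;*

*(b) $g\in\mathcal S(M)$, and $\ell$ is finite and satisfies (2.4);*

*(c) $g\in\mathcal G(s,\alpha)$ with $s>\alpha$, and $\ell(u)=O(\log u)$.*

With $\ell\equiv\infty$, the confidence bound is valid for every $g$ and every symmetric $h$, whether or not $\tau$ is identified.

For the rates, let $1\le\alpha\le\bar\alpha$ and $\beta>0$, and consider the following conditions.

(C1) $g\in\mathcal R(\alpha,K)$ and $f\le K_0$.

(C2) $\psi_\varepsilon(t)\ge K_0^{-1}(1+|t|)^{-\beta}$ for all $t$.

(C3) $\psi_\varepsilon(t)\ge\exp\{-K_0(1+|t|^\beta)\}$ for all $t$, and $E|Y-\tau|\le K_0$.

**Theorem 3.2** *(i) For every $\kappa>0$, uniformly over the models satisfying (C1) and (C2),*
$$\Pr\big(|\tilde\tau-\tau|>n^{-1/(2\alpha+2\beta-1)+\kappa}\big)\to0 .$$

*(ii) Suppose that each $K_k$ exceeds a constant depending only on $(k,\alpha,\beta)$. Then there is $c>0$ such that, for every $n$ and every estimator $\check\tau$,*
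$$\sup\Pr\big(|\check\tau-\tau|\ge c\,n^{-1/(2\alpha+2\beta-1)}\big)\ge c,$$
*where the supremum is over the models satisfying (C1) and (C2). This remains true if $h$ is known.*

*(iii) For every $\kappa>0$, uniformly over the models satisfying (C1) and (C3),*
$$\Pr\big(|\tilde\tau-\tau|>(\log n)^{-1/\beta+\kappa}\big)\to0.$$

The minimax exponent under (C1) and (C2) is therefore $1/(2\alpha+2\beta-1)$. The estimator attains it using $\bar\alpha$ and $K$, but not $\alpha$, $\beta$ or $h$. We make no optimality claim in (iii).

## 4 Identification of frontiers

When the outputs are observed exactly, Section 2 applies to the conditional laws used by FSVK. Here we let the outputs be noisy as well. We observe
$$W=W^*+\xi\in\mathbb R^d,\qquad Y=\tau(W^*)+Z+\varepsilon ,$$
where $Z\ge0$ may depend on $W^*$ and $\xi$ may depend on $\varepsilon$. There are no instruments or repeated measurements. Fix a connected open set $D\subset\mathbb R^d$ and assume the following.

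(F1) The vector $(\xi,\varepsilon)$ is independent of $(W^*,Z)$ and has the same law as $-(\xi,\varepsilon)$. Its characteristic function is nonzero on a dense set.

(F2) The function $\tau$ is in $C^\infty(\mathbb R^d)$, its Hessian is bounded below by a positive multiple of the identity, and each of its derivatives of order at least two is bounded.

(F3) The pair $(W^*,Z)$ has a density $g(w,z)$ in $C^\infty(\mathbb R^d\times(0,\infty))$. All its derivatives in $w$ are integrable, and all its derivatives in $z$ are integrable on $\{z>r\}$ for each $r>0$.

(F4) For each $w\in D$ there is $\alpha<\infty$ such that $P(|W^*-w|\le r,\ Z\le r)\ge r^\alpha$ for small $r$.

**Theorem 4.1** *Let two models with frontiers $\tau$ and $\tau_1$ satisfy (F1)–(F4) and give the same law of $(W,Y)$. If $\nabla\tau(D)\cap\nabla\tau_1(D)\neq\emptyset$, which is automatic when $D=\mathbb R^d$, then $\tau=\tau_1$ on $D$.*

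The overlap condition holds if some known price vector is the marginal cost at a point of $D$. The proof identifies the boundary of $Y-p^tW$ for price vectors $p$. Up to sign, this boundary is the profit function.

Convexity cannot simply be dropped. If $\tau$ is odd and $W^*$ is symmetric and independent of $Z$, then $(W^*,\tau(W^*))$ is itself symmetric. It can be exchanged with an error component of the same form.

## 5 Conclusion and further research

For classes defined by interior smoothness and by mass near zero, identification of the boundary under symmetric error is decided by comparing these two features. It requires neither a parametric family nor identification of the inefficiency density.

Several questions remain. We have not studied numerical implementation, and the minimization that defines $\tilde\tau$ is not convex. We do not know whether the factor $n^\kappa$ in Theorem 3.2 can be removed. Rates for the frontier of Section 4 are also open.

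## References

[1] Ben-Moshe, D. and D. Genesove (2026). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

[2] Brunel, V.-E., Klusowski, J.M. and D. Yang (2018). Estimation of convex supports from noisy measurements. arXiv:1804.09879.

[3] Delaigle, A. and P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B*, 78, 231–252.

[4] Donoho, D.L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1390–1420.

[5] Florens, J.-P., Simar, L. and I. Van Keilegom (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, 115, 425–441.

[6] Garnett, J.B. (2007). *Bounded Analytic Functions*. Springer.

[7] Goldenshluger, A., Juditsky, A., Tsybakov, A. and A. Zeevi (2008). Change-point estimation from indirect observations. 1. Minimax complexity. *Annales de l'Institut Henri Poincaré (B)*, 44, 787–818.

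[8] Goldenshluger, A. and A. Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68, 39–49.

[9] Hall, P. and L. Simar (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *Journal of the American Statistical Association*, 97, 523–534.

[10] Hörmander, L. (1983a, 1983b). *The Analysis of Linear Partial Differential Operators*, Volumes I and II. Springer.

[11] Kagan, A., Mallows, C.L., Shepp, L.A., Vanderbei, R.J. and Y. Vardi (1999). Symmetrization of binary random variables. *Bernoulli*, 5, 1013–1020.

[12] Kneip, A., Simar, L. and I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.

[13] Li, J. (2026). Symmetrization resistance for exponential and geometric distributions. arXiv:2607.17576.

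[14] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

[15] Schwarz, M. and S. Van Bellegem (2010). Consistent density deconvolution under partially known error distribution. *Statistics & Probability Letters*, 80, 236–241.

[16] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Appendix A: Proofs of the main results

We use two facts repeatedly.

First, suppose that $X+\varepsilon\overset{d}{=}X_1+\varepsilon_1$, where both errors are symmetric and $\psi_\varepsilon\ne0$ on a dense set. Then $\psi_\varepsilon\psi_X\overline{\psi_{X_1}}=|\psi_{X_1}|^2\psi_{\varepsilon_1}$ is real. By continuity $\psi_X\overline{\psi_{X_1}}$ is real, so that, for independent copies,
$$X-X_1\text{ is symmetric.} \tag{A.1}$$
The same holds for random vectors.

Second, let $\Pi_u(dt)=u\,dt/\{\pi(u^2+t^2)\}$, and let $m$ be a nonzero finite positive measure on $[0,\infty)$. The function $\psi_m$ is bounded and holomorphic in the upper half-plane. It therefore satisfies the Poisson–Jensen inequality (Garnett, 2007, Section II.4),
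$$\log\psi_m(iu)\le\int\log|\psi_m|\,d\Pi_u . \tag{A.2}$$
Let $v\ge0$ be such that the negative part of $\log v$ is $\Pi_u$-integrable. By (A.2) and Jensen's inequality,
$$\psi_m(iu)\exp\Big(\int\log v\,d\Pi_u\Big)\le\int|\psi_m|\,v\,d\Pi_u. \tag{A.3}$$
We apply (A.3) to convolutions, so that $\psi_m$ is a product of transforms.

**Proposition A.1** *Let $Z\ge0$ have density $g$, and let $V\ge0$ be independent of $Z$. Suppose that $Z-V-\delta$ is symmetric for some $\delta>0$.*

*(a) If $g\in\mathcal S(s)$ and $\Lambda_V(u)=O(\log u)$, then $\liminf_{u\to\infty}\Lambda_Z(u)/\log u\ge s$.*

*(b) If $g\in\mathcal S(M)$, then $N_M(u)=O(\Lambda_Z(u)+\Lambda_V(u))$ as $u\to\infty$. In particular, $\sum_k1/\mu_k<\infty$.*

**Proof.** (a) Take an integer $q>1/s$, a number $r<2\delta/(q+1)$, and the corresponding decomposition $g=a+b$. Let $j$ be the largest integer strictly below $qs-1/2$, so that $j\ge0$ and $2j+1\ge2qs-2$. Then $\int|\psi_b|^{2q}t^{2j}dt<\infty$, and Lemma 2.1 gives
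$$\int|\psi_Z|^{2q}|\psi_V|^2t^{2j}\,dt<\infty.$$
Apply (A.3) with $v=t^{2j}$. Since $\int\log|t|\,d\Pi_u=\log u$ and $\Pi_u(dt)\le dt/(\pi u)$, we get, for $u\ge1$,
$$2q\Lambda_Z(u)+2\Lambda_V(u)\ge(2qs-2)\log u-C_q .$$
Divide by $2q\log u$, let $u\to\infty$, and then let $q\to\infty$.

(b) Take $q=1$ and $r<\delta$. We use cutoffs that depend on the order of differentiation, a device due to Ehrenpreis. For $k\ge1$, let $\chi_k$ be the convolution of $1_{[r/2,\infty)}$ with $k$ uniform densities on $[0,r/(2k)]$. Then $0\le\chi_k\le1$, and $\chi_k$ equals $0$ below $r/2$ and $1$ above $r$. Also $\|\chi_k^{(i)}\|_\infty\le(4k/r)^i$ for $i\le k$.

Since $\mu_j\ge j$ for all $j$, we have $M_k/M_{k-i}\ge k!/(k-i)!\ge k^ie^{-k}$. By Leibniz's rule,
$$\|(\chi_kg)^{(k)}\|_1\le\sum_{i=0}^k\binom ki\Big(\frac{4k}r\Big)^iC_{r/2}^{k-i+1}M_{k-i}\le C^{k+1}M_k,$$
with $C\ge1$ independent of $k$. Thus $B=\psi_{\chi_kg}$ satisfies $|B|\le\min(1,C^{k+1}M_k|t|^{-k})$, and $\psi_Z-B$ has spectrum in $[0,r]$. Lemma 2.1 with $j=k-1$ gives
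$$\int|\psi_Z\psi_V|^2\frac{t^{2k}}{1+t^2}\,dt\le36\,C^{2k+2}M_k^2 .$$
This also holds for $k=0$. Divide by $(2C)^{2k}M_k^2$ and sum over $k$ to obtain
$$\int|\psi_Z\psi_V|^2\frac{\Omega(t)^2}{1+t^2}\,dt<\infty,\qquad\Omega(t)=\sup_{k\ge0}\frac{|t|^k}{(2C)^kM_k}=\prod_{k\ge1}\max\Big(1,\frac{|t|}{2C\mu_k}\Big).$$
For $u\ge1$ we have $\Pi_u(dt)\le u\,dt/(1+t^2)$. So (A.3) with $v=\Omega^2$ yields
$$\int\log\Omega\,d\Pi_u\le\Lambda_Z(u)+\Lambda_V(u)+\tfrac12\log u+O(1).$$

The function $x\mapsto\int\log^+(x|t|)\,\Pi_1(dt)$ vanishes at $0$, and its derivative is $2\arctan(x)/(\pi x)\ge2/\{\pi(1+x)\}$. It is therefore at least $(2/\pi)\log(1+x)$. Summing over $k$ and using concavity,
$$\int\log\Omega\,d\Pi_u\ge\frac2\pi N_M\Big(\frac u{2C}\Big)\ge\frac{N_M(u)}{\pi C}.$$
Hence $N_M$ is finite, that is, $\sum_k1/\mu_k<\infty$. Finally $N_M(u)/\log u\to\infty$, so the term $\frac12\log u+O(1)$ can be absorbed. □

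**Proof of Theorem 2.1.** Suppose that two models in the class give the same law and that $\delta=\tau_1-\tau>0$. By (A.1), $Z-Z_1-\delta$ is symmetric. Both $\Lambda_Z$ and $\Lambda_{Z_1}$ are at most $\alpha\log u+O(1)$, so Proposition A.1(a) gives $\alpha\ge s$.

Conversely, let $s\le\alpha$. Take $Z$ gamma with shape $\alpha/2$, and $U$ beta with parameters $(\alpha/2,\alpha/2)$. Both characteristic functions are $O(|t|^{-\alpha/2})$. For $U$ this holds because $|\psi_U(2t)|$ is proportional to $|t^{-\nu}J_\nu(t)|$, where $J_\nu$ is the Bessel function of order $\nu=(\alpha-1)/2$. The density of $Z+U$ is thus in $\mathcal S(s)$, with $a=0$. For small $r$,
$$P(Z+U\le r)\ge P(Z\le r/2)\,P(U\le r/2)\ge cr^\alpha.$$
The gamma density is also in $\mathcal G(s,\alpha)$, so (2.2) applies. □

**Proof of Theorem 2.2.** If two models in the class give the same law and $\tau_1>\tau$, then (A.1) and Proposition A.1(b) give $N_M=O(\ell)$. So (2.4) is sufficient.

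If (2.4) fails, then $N_M=O(\ell)$ and $\sum_k1/\mu_k<\infty$. We use the classical construction of Hörmander (1983a, Section 1.3). Let $U=\sum_kU_k/\mu_k$, with $U_k$ independent and uniform on $[0,1]$. The support of $U$ starts at $0$, and $U$ is symmetric about its mean. Since $1-e^{-x}\ge x/(1+x)$, we have $\Lambda_U\le N_M$.

Let $Z$ be standard exponential. Its density is in $\mathcal S(M)$, and $\Lambda_Z(u)=\log(1+u)=O(N_M(u))$. The derivative of the density of $U_j/\mu_j$ is a measure of total variation $2\mu_j$. Hence the $k$-th derivative of the density of $Z+U$ has $L^1$ norm at most $2^kM_k$. The densities of both $Z$ and $Z+U$ are therefore in $\mathcal G(M,\ell)$, and (2.2) applies.

For the last assertion take $\ell(u)=u$, so that $\mathcal G(M,\ell)=\mathcal S(M)$. If $\sum_k1/\mu_k$ is infinite, so is $N_M$. Otherwise $N_M(u)\le u\sum_k1/\mu_k$. □

**Proof of Theorem 2.3.** The value $c=\tau$ is attained in (2.5) by taking for $V$ a copy of $Z$. If $Y-c-V$ is symmetric, then so is $Z-V-(c-\tau)$, because $h\in\mathcal H$. Proposition A.1(b) excludes $c>\tau$, which proves (2.5). Any representation makes $c=\tau_1$ feasible in (2.5), so $\tau_1\le\tau$.

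Now assume the additional condition, and put $\delta=\tau-\tau_1\ge0$. We have $Ee^{-uY}<\infty$ for all $u>0$. By independence and symmetry, $\varepsilon_1$ has all exponential moments. So $R=\psi_{\varepsilon_1}/\psi_\varepsilon$ is entire and even, and $R(0)=1$. For $z=x+iy$ with $y\ge0$ we have $R\psi_{Z_1}=e^{i\delta z}\psi_Z$, and hence
$$\log|R(z)|\le-\delta y-\log|\psi_{Z_1}(z)|.$$
The function $-\log|\psi_{Z_1}|$ is nonnegative there. Apply (A.2) with $u=\rho$ to the measure $e^{-yv}P(Z_1\in dv)$. This gives
$$\int_{-\rho}^\rho-\log|\psi_{Z_1}(x+iy)|\,dx\le2\pi\rho\,\Lambda_{Z_1}(2\rho),\qquad0\le y\le\rho.$$
Since $\log|R|$ is subharmonic, even and zero at the origin, its integral over the upper half of the disc of radius $\rho$ is nonnegative. Therefore
$$0\le-\tfrac23\delta\rho^3+2\pi\rho^2\Lambda_{Z_1}(2\rho).$$
As $\Lambda_{Z_1}(u)=o(u)$, letting $\rho\to\infty$ gives $\delta=0$. □

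**Proof of Theorem 3.1.** The Kolmogorov distance between $\hat P_n$ and $P$ exceeds $\eta_n$ with probability at most $2e^{-2n\eta_n^2}=\gamma$ (Massart, 1990). Outside this event,
$$|\Delta(\hat P_n,c,V)-\Delta(P,c,V)|\le2\eta_n\quad\text{for all }c\text{ and }V.$$
Hence $\hat\tau\ge\tau^*$, and $\tau^*\ge\tau$ because the law of $Z$ is in $\mathcal V_\ell$. For $\gamma=n^{-2}$ the displayed bound holds for all large $n$, almost surely.

Fix such a sample path, and suppose that $\limsup\hat\tau>c_0>\tau^*$. Along a subsequence there are $c_n\ge c_0$ and $V_n\in\mathcal V_\ell$ with $\Delta(P,c_n,V_n)\le4\eta_n$. Put $X_n=c_n+V_n$, and let $y_0$ be a median of $Y$. Then
$$\tfrac12\Pr(X_n\ge x+y_0)\le\Pr(Y-X_n\le-x)\le\Pr(Y\ge x+c_0)+4\eta_n .$$
So $(X_n)$ is tight. Along a further subsequence, $c_n\to c\ge c_0$ and $V_n$ converges in law to some $V$. The Laplace transforms converge, so $V\in\mathcal V_\ell$. The limit $Y-c-V$ is symmetric, which contradicts $c>\tau^*$.

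Finally, if $\tau^*>\tau$ and $h\in\mathcal H$, then $Z-V-\delta$ is symmetric for some $\delta>0$ and some $V\in\mathcal V_\ell$. Proposition A.1 rules this out in each of the three cases. □

**Proof of Theorem 3.2.** Constants do not depend on $n$ or on the model.

*Preliminaries for (i) and (iii).* Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of $P$ of order $j/n$, and bracket all other intervals by these. With probability tending to one uniformly,
$$|\hat P_n(I)-P(I)|\le C\{(P(I)\log n/n)^{1/2}+\log n/n\}\quad\text{for all intervals }I.$$
We work on this event. Since $f\le K_0$, the fitted law $P_1$, that of $X_1+\varepsilon_1$, satisfies
$$d_n(P,P_1)\le\eta:=Cn^{-1/2}\log n.$$
By translation, take $\tau=0$ and write $\delta=\tilde\tau$.

Fix $\kappa\in(0,1)$ and integers $k>q\ge1$. Let $T\le n$ tend to infinity, and put $r=T^{\kappa-1}$. Suppose that $|\delta|\ge(q+3)r$. We shall reach a contradiction for suitable $T$ and $k$.

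Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Split the true and the fitted inefficiency densities using $\chi(z/r)$. This gives $\psi_Z=A+B$ and $\psi_{X_1}=A_1+B_1$, where $A$ has spectrum in $[0,r]$ and $A_1$ has spectrum in $[\delta,\delta+r]$. All four functions are bounded by $1$, and Leibniz's rule gives $|B|+|B_1|\le C(r|t|)^{-k}$.

Let $\omega(t)=(T/t)^k\sin^{2k}(t/T)$. For large $T$ it has spectrum in $[-r,r]$, and $|\omega|\le\min(|t|/T,T/|t|)^k$. Therefore
$$\int(|B|+|B_1|)\,\omega^2+\int_{|t|>T^{1+\kappa}}\omega^2\le CT^{1-\kappa k}. \tag{A.4}$$
Put $J=\Im(A\overline{A_1})$. The function $(A\overline{A_1})^2|A|^{2q-2}\omega^2$ has spectrum within distance $(q+3)r$ of $-2\delta$, so its integral is zero. As in Lemma 2.1,
$$S:=\int|A|^{2q}|A_1|^2\omega^2=2\int J^2|A|^{2q-2}\omega^2. \tag{A.5}$$
For large $T$ we have $1/T\le r/2$, so $A(iT)\ge e^{-1}P(Z\le1/T)\ge cT^{-\alpha}$. Likewise $e^{-i\delta t}A_1(t)$ is at least $cT^{-\bar\alpha}$ at $t=iT$. The integral $\int\log|\omega|\,d\Pi_T$ is finite and does not depend on $T$. Thus (A.3) with $u=T$ and $v=\omega^2$ gives
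$$S\ge cT^{1-2q\alpha-2\bar\alpha}. \tag{A.6}$$

*Part (i).* Let $Q=\overline{A_1}J|A|^{2q-2}\omega^2$. The function $A_1\psi_{\varepsilon_1}Q$ is real, and $\Im(A\psi_\varepsilon Q)=\psi_\varepsilon J^2|A|^{2q-2}\omega^2$. By (C2), (A.4) and (A.5),
$$\Im\int(\psi_P-\psi_{P_1})\,Q\,dt\ge cT^{-\beta(1+\kappa)}S-CT^{1-\kappa k}. \tag{A.7}$$
Choose $k$ with $\kappa k>2\beta+2q\alpha+2\bar\alpha$. By (A.6), the last term is then negligible.

The integral in (A.7) equals $\int\varphi\,d(P-P_1)$, where $\varphi(y)=\int e^{ity}Q(t)\,dt$. The spectrum of $Q$ lies within distance $Cr$ of $\{0,-2\delta\}$. So $\varphi$ vanishes outside at most two disjoint intervals of length $Cr$. Since $r\ge1/n$, each of their subintervals $I$ has $|P(I)-P_1(I)|\le C\eta r^{1/2}$. Integration by parts and Hölder's inequality give
$$\Big|\int\varphi\,d(P-P_1)\Big|\le C\eta r^{3/2}\int|t|\,|A|^{2q-1}|A_1|^2\omega^2\,dt\le C\eta r^{3/2}S^{1-1/(2q)}T^{1+1/(2q)},$$
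where we used $\int t^{2q}\omega^2\le CT^{2q+1}$. Combining this with (A.6) and (A.7), we find
$$\eta T^\lambda\ge c,\qquad\lambda=\alpha+\beta-\tfrac12+\kappa(\beta+\tfrac32)+\bar\alpha/q.$$
This is false for $T=n^{1/(2\lambda+\kappa)}$ and large $n$. Hence $|\delta|<(q+3)\,n^{-(1-\kappa)/(2\lambda+\kappa)}$. Taking $\kappa$ small and $q$ large proves (i).

*Part (iii).* Take $q=1$ and $T=(\log n)^{1/\{\beta(1+2\kappa)\}}$. Then $\psi_\varepsilon\ge n^{-o(1)}$ for $|t|\le T^{1+\kappa}$. Let $\rho=n^{1/5}$. Outside $[-\rho,\rho]$, the law $P$ has mass at most $K_0/\rho$, and $P_1$ has mass at most $K_0/\rho+C\eta\rho^{1/2}$. Integrating by parts inside this interval gives
$$|\psi_P(t)-\psi_{P_1}(t)|\le C\eta\rho^{1/2}(1+|t|\rho)+2K_0/\rho\le C(1+|t|)\,n^{-1/5}\log n.$$
We have $\psi_\varepsilon\Im(\psi_Z\overline{\psi_{X_1}})=\Im\{(\psi_P-\psi_{P_1})\overline{\psi_{X_1}}\}$. It follows that $|J|\le n^{-1/6}+|B|+|B_1|$ for $|t|\le T^{1+\kappa}$ and large $n$. By (A.4) and (A.5),
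$$S\le CTn^{-1/3}+CT^{1-\kappa k}.$$
This contradicts (A.6) when $\kappa k>4\bar\alpha$. Hence $|\delta|<4T^{\kappa-1}$, and taking $\kappa$ small proves (iii).

*Part (ii).* Let $g_0$ be the gamma density with shape $\alpha$ and scale one, extended by zero. Let $\varepsilon$ be the difference of two independent gamma variables with shape $\beta/2$. Then $\psi_\varepsilon=(1+t^2)^{-\beta/2}$ satisfies (C2).

Fix an integer $m>\alpha+\beta$. Choose $\rho_j\in C_c^\infty(1,2)$ with $\int x^i\rho_j(x)\,dx=1\{i=j\}$ for $0\le i,j<m$. Put $\rho=\sum_{j=1}^{m-1}c_0^j\rho_j$, where $c_0\in(0,1)$ is so small that $\|\rho\|_1\le e^{-2}/2$. Let $R$ be the unit mass at $c_0$ minus $\rho(x)\,dx$. It has total mass one, and its moments of orders $1,\dots,m-1$ vanish.

For $T\ge1$, rescale $R$ by $x\mapsto x/T$ and convolve it with $g_0$. The result is $g_1(\cdot-c_0/T)$, where
$$g_1(z)=g_0(z)-\int g_0\big(z-(x-c_0)/T\big)\rho(x)\,dx .$$
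Since $\alpha\ge1$, we have $g_0(z-v)\le e^vg_0(z)$ for $v\ge0$. Hence $|g_1-g_0|\le g_0/2$. So $g_1$ is a bounded density with the required mass near zero.

To bound $\int_r^\infty|g_1^{(k)}|$, note that $|g_0^{(k)}(z)|\le C_k(1+z^{-k})g_0(z)$. In the convolution term, differentiate $g_0$ if $r\ge4/T$ and the rescaled $\rho$ otherwise. Both cases give $C_kr^{-k}$. Thus the models $(0,g_0,h)$ and $(c_0/T,g_1,h)$ satisfy (C1), with constants independent of $T$.

Let $f_0$ and $f_1$ be the corresponding densities of $Y$. As $f_0$ is the density of a difference of gamma variables, $f_0(y)\ge c(1+|y|)^{-1}e^{-|y|}\ge c'e^{-3|y|/2}$. Also $\psi_{f_1}(z)-\psi_{f_0}(z)=\{\psi_R(z/T)-1\}\psi_{f_0}(z)$. Plancherel's formula on the lines $\Im z=\pm3/4$ gives
$$\int\frac{(f_1-f_0)^2}{f_0}\le C\int\min\Big(1,\frac{1+|t|}T\Big)^{2m}(1+|t|)^{-2\alpha-2\beta}\,dt\le CT^{1-2\alpha-2\beta}.$$
For $T=n^{1/(2\alpha+2\beta-1)}$, the $\chi^2$ divergence between the laws of the two samples is at most a constant $C'$. Every test between them then has an error probability of at least $e^{-C'}/4$ (Tsybakov, 2009, Theorem 2.2). The two boundaries differ by $c_0/T$ and the error law is the same, which proves (ii). □

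**Proof of Theorem 4.1.** For $p\in\mathbb R^d$, let $c(p)=\min_w\{\tau(w)-p^tw\}$. By (F2), $\nabla\tau$ is a diffeomorphism of $\mathbb R^d$. The minimum is attained at $w_p=(\nabla\tau)^{-1}(p)$, and $\nabla c(p)=-w_p$. Put
$$\phi(w)=\tau(w)-p^tw-c(p),\qquad Z_p=\phi(W^*)+Z .$$
Let $p\in\nabla\tau(D)$. Since $0\le\phi(w)\le C|w-w_p|^2$, condition (F4) gives $\Lambda_{Z_p}(u)=O(\log u)$.

We show that the density of $Z_p$ is in $\mathcal S(s)$ for every $s$. Given $r>0$, choose smooth cutoffs $\chi_1(w)$ and $\chi_2(z)$, equal to one near $w_p$ and near $0$, such that $\phi(w)+z\le r$ on the support of $\chi_1\chi_2$. In the integral
$$\psi_{Z_p}(t)=\iint e^{it\{\phi(w)+z\}}g(w,z)\,dw\,dz,$$
write $g=\chi_1\chi_2g+(1-\chi_2)g+(1-\chi_1)\chi_2g$.

The first term contributes a function with spectrum in $[0,r]$. The second contributes $O(|t|^{-k})$ for every $k$, by (F3) and integration by parts in $z$. For the third, integrate by parts with the operator $(it)^{-1}|\nabla\phi|^{-2}\nabla\phi\cdot\nabla_w$, which leaves $e^{it\phi}$ unchanged. By (F2), the coefficients $|\nabla\phi|^{-2}\nabla\phi$ and each of their derivatives are bounded outside any neighborhood of $w_p$. By (F3), this term is also $O(|t|^{-k})$ for every $k$.

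Define $c_1$ and $Z_{1,p}$ in the same way for the second model, and let $p$ belong to the open set $\nabla\tau(D)\cap\nabla\tau_1(D)$. By (F1) and the vector form of (A.1), the variable
$$Z_p-Z_{1,p}-\{c_1(p)-c(p)\}$$
is symmetric. Proposition A.1(a), applied with $s$ arbitrarily large and in both directions, gives $c(p)=c_1(p)$. The gradients of $c$ and $c_1$ then agree on this open set, so the two minimizers agree as well.

Consequently $\tau=\tau_1$ and $\nabla\tau=\nabla\tau_1$ on the nonempty open set $D_0=\{w\in D:\nabla\tau(w)\in\nabla\tau_1(D)\}$. It follows that $D_0=\{w\in D:\nabla\tau(w)=\nabla\tau_1(w)\}$, which is closed in $D$. Since $D$ is connected, $D_0=D$. □
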